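\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\spq}{\textsc{spq}}
\newcommand{\bks}{\textsc{bks}}
\newcommand{\pol}{\textsc{sample-priority}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Monotone Prioritization Schemes for Fading Channels:\\
The Trade-off between Efficiency and Utilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study paid prioritization on a wireless router whose rate to each user
changes over time. Shnayder, Parkes, Kawadia and Hoon obtain truthful bidding
from a routing policy that is ex post monotone in bids for all \emph{natural}
demands, which may react to past service. Their policy, strict priority, takes
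no account of the channel. We determine how much an ex post monotone online
policy can gain by doing so, measuring worst-case efficiency on memoryless
demand as the number of users grows. If the policy never idles the link while
traffic is waiting, it gains nothing: with rates in $[1,R]$, the efficiency
$1/R$ of strict priority is optimal. If the policy need only keep a fixed
fraction $u>0$ of each epoch busy, and rates and bids are unrestricted, the
optimal efficiency is exactly $(1-u)/e$. The upper bounds allow arbitrary
dependence on history and arbitrary mixtures of monotone policies. The constant
is that of the secretary problem. Although the router sees all users at once,
monotonicity forces it to treat them almost as if they arrived one at a time.
\end{abstract}

\section{Introduction}

The users of a wireless router rarely have good reception at the same moment. A
second of airtime may carry megabytes to one user and almost nothing to another,
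and soon afterwards their positions are reversed. Cellular schedulers exploit
this by serving users when their channels are good~\cite{KH95,VTL02}. When users
bid for service, the corresponding rule is \emph{max-weight}: give the airtime
to the user whose bid per byte, multiplied by her current rate, is largest.

Shnayder, Parkes, Kawadia and Hoon~\cite{SPKH14} show how to sell priority on a
link with a common rate. They identify a class of \emph{natural} demand models,
in which a user may buffer unserved traffic, grow more active when served well,
or give up when served badly. For all such demands, strict priority queueing
(\spq{}) is \emph{ex post monotone}: a higher bid never reduces a user's total
traffic. The scheme of Babaioff, Kleinberg and Slivkins~\cite{BKS15} (\bks{})
then supplies truthful payments. When demand is memoryless, meaning that it does
not react to service, \spq{} is also efficient.

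The monotonicity proof rests on an isolation property: no user can affect those
who are ahead of her. Max-weight lacks this property, since two users take turns
being ahead of each other, and it is not monotone. We ask whether some other
policy can follow the channel and remain monotone for all natural demands. As
in~\cite{SPKH14}, we evaluate efficiency on memoryless demand. Throughout, the
router observes current rates and demands, users are strategic only in their
bids, and a randomized policy must be monotone for each outcome of its coins.

The answer depends on how much airtime the router may waste. Suppose first that
it is work conserving, and that rates lie in $[1,R]$. Then \spq{} obtains a
fraction $1/R$ of the optimal welfare, and as the number $n$ of users grows no
monotone policy guarantees more (Theorem~\ref{thm:wc}). In the worst case,
channel information is worthless to such a router.

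Suppose next that the router has \emph{utilization} $u$: in every epoch it keeps
a fraction $u$ of the airtime busy if there is enough traffic. We give a
monotone policy with efficiency at least $(1-u)/e$, whatever the rates, the bids
and the number of users. Our main result is that this is optimal. For every
fixed $u\in(0,1]$, with rates and bids unrestricted, the best efficiency of a
monotone policy tends to
\[
\frac{1-u}{e}
\]
as $n\to\infty$ (Theorem~\ref{thm:main}).

The technical contribution is an approximate converse to the isolation property.
If one user's bid changes another's service, however slightly, natural demand
lets the second user behave very differently afterwards. Monotonicity then
limits her ability to displace the first. We follow this influence as it
spreads, and show that in almost all rounds of a suitable instance the router is
working down an ordered list of users, with only bounded lookahead among those
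whose bids have mattered. This turns each round into a secretary problem.

\subsection{Related work}

The closest work is~\cite{SPKH14}, from which we take the demand model and the
isolation argument. To our knowledge, the efficiency of monotone policies for
natural demand has not been studied with time-varying rates. Sun et
al.~\cite{SMZ06} analyze auctions for a fading channel, and Kavitha et
al.~\cite{KAES12} consider mobiles that misreport their channel states. Our
rates are observed, and the difficulty comes from demand that reacts to service.
Godfrey et al.~\cite{GSZS10} show that strict priority and weighted fair
queueing both support incentive compatible congestion control, where users
choose sending rates rather than bids.

Babaioff et al.~\cite{BSS14} and Devanur and Kakade~\cite{DK09} bound the
efficiency of deterministic truthful bandit auctions by showing that payments
need unavailable counterfactuals. The \bks{} scheme removes that obstacle. Our
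bounds concern the allocation rule itself, so they continue to hold under
\bks{}. The idea of deriving a hierarchy of agents from a relation that records
who affects whom goes back to Satterthwaite and Sonnenschein~\cite{SS81}, in a
static setting without money.

Secretary algorithms have long been used in auctions whose bidders arrive
online~\cite{HKP04}. Our policy combines a priority queue with the fractional
knapsack algorithm of Klimm and Knaack~\cite{KK25}, which extends the virtual
algorithm of Babaioff et al.~\cite{BIKK07}. The factor $1/e$ in
Lemma~\ref{lem:lower} is theirs, and what we add is monotonicity under natural
demand. The last step of our upper bound uses the linear program of Buchbinder
et al.~\cite{BJS14}, together with the classical device of drawing values below
a hidden ceiling~\cite{Sam81,Gne94}. Those works assume sequential arrival,
whereas we have to derive it.

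\section{Model}

{\bf Time and value:} There are $n$ buyers, and time runs in epochs
$t=1,2,\ldots$. Buyer $i$ has a positive value per byte and submits one bid
$b_i>0$. She presents her demand as it arises, which is the greedy behavior
of~\cite{SPKH14}. We do not consider padding or delaying traffic.

{\bf Channel:} Each epoch has one unit of airtime. Airtime $a$ carries
$r_{i,t}a$ bytes for buyer $i$, where the \emph{rate} $r_{i,t}\ge1$ is
exogenous. Her \emph{weight} is $w_{i,t}=b_ir_{i,t}$. The model of~\cite{SPKH14}
is the case of a single constant rate.

{\bf Demand:} A buyer who has sent $x$ bytes before epoch $t$ wants to send
$d_i(t,x)\ge0$ bytes in that epoch. Demand is \emph{memoryless} if it does not
depend on $x$.

\begin{definition}[\cite{SPKH14}]
A demand function is \emph{natural} if $x+\min(c,d_i(t,x))$ is nondecreasing in
$x$ for all $t$ and all $c\ge0$.
\end{definition}

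Equivalently, $x+d_i(t,x)$ is nondecreasing in $x$. One direction follows by
taking $c$ large, and the other by writing $x+\min(c,d)=\min(x+c,x+d)$.

{\bf Routing:} Let $x_{i,t}$ be buyer $i$'s total traffic through epoch $t$, with
$x_{i,0}=0$. Her \emph{request} for airtime is
$q_{i,t}=\min(1,d_i(t,x_{i,t-1})/r_{i,t})$. A deterministic policy chooses
airtimes $a_{i,t}\in[0,q_{i,t}]$ with $\sum_ia_{i,t}\le1$. The choice may be any
function of the bids and of the rates and demands seen up to and including epoch
$t$. The policy does not know the demand functions or future rates. A randomized
policy is a distribution over deterministic ones. We omit $t$ when the epoch is
clear.

\begin{definition}
A deterministic policy is \emph{ex post monotone}, or just \emph{monotone}, if
$x_{i,t}$ is nondecreasing in $b_i$ for all $i$ and $t$, all other bids, all
rates and all natural demands. It has \emph{utilization} $u$ if
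$\sum_ia_i\ge\min(u,\sum_iq_i)$ in every epoch. A randomized policy has these
properties if it has them for every outcome of its coins.
\end{definition}

A policy with utilization $1$ is \emph{work conserving}.

{\bf Efficiency:} The welfare $W$ is the sum of the buyers' total traffic,
weighted by their bids. For memoryless demand its maximum, $\OPT$, is attained
by max-weight, which grants each epoch's requests in decreasing order of weight.
The \emph{efficiency} of a policy is the largest $\alpha$ such that
$\E[W]\ge\alpha\,\OPT$ on every instance with memoryless demand that is
eventually zero. Let $\alpha_n(u,R)$ be the supremum of the efficiencies of
monotone policies with utilization $u$, when all rates lie in $[1,R]$. We write
$R=\infty$ when rates are unrestricted.

\section{Prioritization and Payments}

\subsection{Payments}

Monotonicity is necessary for a mechanism that is truthful for every demand
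realization and every coin flip~\cite{Mye81}. It is also sufficient for
truthfulness in expectation, with payments computed from realized traffic alone.

\begin{theorem}[\cite{BKS15}]
\label{thm:bks}
For every ex post monotone allocation rule and every $\mu\in(0,1)$, there is a
mechanism that runs the rule once, on randomly lowered bids, and is
truthful-in-expectation and individually rational. With probability at least
$1-n\mu$ no bid is lowered.
\end{theorem}

Once the coins are fixed, each resampled bid is a nondecreasing function of the
submitted bid. So with no reserve price, the resampled rule is again monotone
and has the same utilization, and our upper bounds apply to it.

\subsection{Baseline policies}

\spq{} grants requests in decreasing order of bid, with ties broken by index.
Max-weight is fully efficient, and it would be monotone if all demand were
memoryless. It fails as soon as traffic can be buffered.
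\smallskip

{\bf Example 1.} \emph{Buyer 2 bids $1$. All rates are $4$, except that buyer 1
has rate $1$ in epoch 3. Both buyers demand $4$ in epoch 1. In epoch 2 only
buyer 1 has demand, namely $(4-x)^+$. In epoch 3 buyer 1 demands $1$ and buyer 2
demands $(4-x)^+$. If buyer 1 bids $2$, she wins epoch 1 and loses epoch 3 to
the traffic that she displaced, for a total of $4$ bytes. If she bids $1/2$, she
sends $0+4+1=5$ bytes.}
\smallskip

A tempting compromise is to round bids to a few priority classes and share
airtime within a class. The prototype in~\cite[Section~7]{SPKH14} rounds bids in
this way. Rounding preserves monotonicity if each class is served in a fixed
order, but sharing does not, even when all rates are $1$.
\smallskip

{\bf Example 2.} \emph{Both buyers demand $1$ in epoch 1. In epoch 2 only buyer
1 has demand, namely $(1/2-x)^+$. In epoch 3 buyer 1 demands $1$ and buyer 2
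demands $(1-x)^+$. From a class below buyer 2, buyer 1 sends $0+1/2+1=3/2$
bytes. If she bids enough to join buyer 2's class, she sends $1$ byte under
equal sharing, and $7/6$ bytes under sharing in proportion to demand.}

\subsection{The Sample-Priority policy}

Our policy keeps the buyers in one fixed order and decides on each buyer by
looking only at her predecessors. It follows the channel by letting a buyer pass
up airtime that a later buyer may use better.

\begin{definition}[\pol{}]
{\em Fix $u\in[0,1]$. Each buyer draws $\theta_i\in[0,1]$ once, independently
and uniformly. She is a \emph{sample} buyer if $\theta_i\le1/e$. Let
$P_i=\{j:\theta_j<\theta_i\}$. In each epoch, write $j\succ i$ if $j$ has larger
weight than $i$, with ties broken by index. For each buyer $i$:
\begin{enumerate}
\item Lay the requests of $P_i$ end to end on $[0,\infty)$ in decreasing order
of $\succ$. Follow them by an infinite dummy request, which counts as a sample
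request. Call this arrangement the \emph{stack} of $P_i$.
\item Let $f_i=\min\bigl(q_i,\,(1-\sum_{j\in P_i,\,j\succ i}q_j)^+\bigr)$.
\item If $i$ is a sample buyer, let $h_i=0$. Otherwise let $h_i$ be the length
of the part of $[1-f_i,1]$ that sample requests occupy in the stack.
\item Allocate
$a_i=\min\bigl(q_i,\,(u-\sum_{j\in P_i}q_j)^++(1-u)h_i\bigr)$.
\end{enumerate}}
\end{definition}

\begin{lemma}
\label{lem:feasible}
\pol{} is feasible and has utilization $u$.
\end{lemma}
\begin{proof}
Build the stack by inserting buyers in order of $\theta$. Inserting $i$ pushes
the contents of $[1-f_i,1]$ beyond the point $1$. When all sample buyers have
been inserted, sample requests fill $[0,1]$. Each later insertion reduces the
length they occupy there by $h_i$, so $\sum_ih_i\le1$.

Put $a_i^0=\min(q_i,(u-\sum_{j\in P_i}q_j)^+)$. Then
$\sum_ia_i^0=\min(u,\sum_iq_i)$ and $a_i^0\le a_i\le a_i^0+(1-u)h_i$. Summing
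over $i$ gives both claims.
\end{proof}

\section{Buyer incentives}

We first extend the isolation argument of~\cite{SPKH14}. A buyer's service under
\pol{} is not simply her demand capped at some capacity, but it retains the
properties that matter.

\begin{lemma}[isolation]
\label{lem:isolation}
Consider \spq{} or \pol{}. Fix the coins, the rates, and the bids and demand
functions of all buyers except $i$. If $i$ has demand $d$ in epoch $t$, she
sends $G_t(d,b_i)$ bytes, where $G_t$ does not depend on her earlier traffic, is
nondecreasing in both arguments, and is $1$-Lipschitz in $d$.
\end{lemma}
\begin{proof}
By induction along the order, the traffic of the buyers ahead of $i$ does not
depend on $i$. Under \spq{} they form a prefix of a fixed ordering of the other
buyers, and this prefix shrinks as $b_i$ grows. Buyer $i$ receives the smaller
of her request and the airtime they leave, which proves the claim.

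Under \pol{} the stack of $P_i$ is fixed. The quantity $f_i$ is nondecreasing in
$b_i$ and $q_i$, and $1$-Lipschitz in $q_i$. Also $h_i$ is a nondecreasing
$1$-Lipschitz function of $f_i$. Step 4 preserves these properties, and so does
conversion from airtime to bytes.
\end{proof}

\begin{theorem}
\label{thm:monotone}
\spq{} and \pol{} are ex post monotone. With \bks{} payments, each is
truthful-in-expectation for all rates and all natural demands.
\end{theorem}
\begin{proof}
Let $b\ge b'$ be two bids of buyer $i$, and suppose inductively that her totals
before epoch $t$ satisfy $x\ge x'$. Her demands $d$ and $d'$ satisfy
$d'\le d+(x-x')$, because demand is natural. By Lemma~\ref{lem:isolation},
\[
x'+G_t(d',b')\le x'+G_t(d+x-x',b)\le x+G_t(d,b).
\]
This proves monotonicity, and Theorem~\ref{thm:bks} gives the rest.
\end{proof}

\section{The structure of monotone policies}
\label{sec:structure}

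We now show that every monotone policy must approximately isolate buyers.
Throughout this section we fix a deterministic monotone policy with utilization
$u>0$, a bid vector $b$, and a \emph{floor bid} $\underline b$ with
$0<\underline b\le\min_ib_i$.

We use memoryless instances made up of \emph{rounds}. Round $k$ has a prescribed
bound $\rho_k\ge1$. It begins with a quiet period of $n$ \emph{windows}, one per
buyer, each lasting $\lceil\rho_k/u\rceil$ epochs. In this period all rates are
$1$ and nobody has demand. The round ends with a single epoch, the
\emph{contest}, with rates $r_{i,k}\le\rho_k$. In the contest each buyer in an
\emph{active set} $A_k$ demands $r_{i,k}$ bytes, so that her request is $1$. The
others demand nothing. The execution of the policy on this instance is the
\emph{real run}.

\subsection{Shadow runs}

For each buyer $i$ we construct a second execution, in which she bids less and
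everyone who notices a difference withdraws.

\begin{definition}
{\em The \emph{shadow run} of buyer $i$ has bids $(\underline b,b_{-i})$ and the
same rates as the real run. It has the same demands as the real run up to and
including the first contest in which $i$'s airtime differs between the two.
After that contest, $i$ is \emph{engaged}.

Until $i$ is engaged, set $S_i=\emptyset$. At the start of each later round, let
$S_i$ be the set of buyers whose totals differ between the two runs. The shadow
demands in that round are as follows.
\begin{enumerate}
\item A member of $S_i$ whose total is larger in the shadow run demands one byte
in each epoch of her own window.
\item Members of $S_i$ demand nothing else. In particular, they skip the
contest.
\item Buyers outside $S_i$ demand the same as in the real run.
\end{enumerate}}
\end{definition}

\begin{lemma}
\label{lem:shadow}
A single profile of natural demand functions generates both the real run and the
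shadow run of $i$. The set $S_i$ never loses a member, and it contains $i$ once
she is engaged.
\end{lemma}
\begin{proof}
Fix an epoch and a buyer $j$. Let $(x,d)$ and $(x',d')$ be her total and her
demand in the two runs, labelled so that $x\ge x'$. It suffices to check that
$d=d'$ if $x=x'$, and that $x+d\ge x'+d'$. We can then define $d_j(t,\cdot)$ by
linear interpolation between these points, extended by constants. Its slope is
at least $-1$, so it is natural.

The conditions hold whenever the demands agree, so suppose that $j\in S_i$. If
her total is larger in the real run, her shadow demand is zero throughout the
round. The conditions hold and the gap does not shrink. If her total is larger
in the shadow run, she is alone on the link during her window there, and sends
at least $u$ bytes per epoch. By the contest, the gap exceeds $\rho_k$. Her real
demand is at most $\rho_k$, so the conditions hold and the gap stays positive.

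In both cases $j$ remains in $S_i$. Finally, $i$'s totals agree before the
contest that engages her and differ after it.
\end{proof}

The next lemma is where monotonicity enters. Buyers who have all influenced one
another are each owed the service they would get if the others left, and the
router cannot owe this to many of them.

\begin{lemma}
\label{lem:clique}
Suppose that at the start of some round, a set $C$ of engaged buyers satisfies
$C\subseteq S_i$ for every $i\in C$. Then $|C|\le1/u$.
\end{lemma}
\begin{proof}
Fix an integer $N$ and continue the real run differently. First comes a quiet
period with windows of $\lceil N/u\rceil$ epochs. Then come $N$ epochs at rate
$1$, in which the members of $C$ demand one byte each and the others demand
nothing.

Continue the shadow run of $i\in C$ as follows. Each member of $C\setminus\{i\}$
whose shadow total is larger uses her window as before, and otherwise the
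members of $C\setminus\{i\}$ demand nothing. Everyone else, including $i$,
demands the same as in the real run. A buyer who uses her window builds a gap
greater than $N$, and this gap falls by at most one per epoch afterwards. So the
proof of Lemma~\ref{lem:shadow} again gives one natural profile that generates
both runs.

In her shadow run, $i$ is alone for the last $N$ epochs and sends at least $uN$
bytes. By monotonicity her final total in the real run is at least $uN$. Let $X$
be the total traffic of $C$ in the real run before the continuation. Summing
over $i\in C$ gives $|C|uN\le X+N$. Now let $N\to\infty$.
\end{proof}

\subsection{Stable rounds}

Call round $k$ \emph{stable} if, given the bids, the earlier rounds and the
rates of round $k$, no choice of $A_k$ would enlarge any set $S_i$. In
particular, no buyer can become engaged in a stable round. A buyer who is not
engaged therefore receives the same airtime as she would with the floor bid on
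the same instance.

\begin{lemma}[ordering]
\label{lem:order}
The sets $S_1,\ldots,S_n$ at the start of a round determine an ordering of the
buyers, divided into consecutive \emph{blocks}, with the following properties.
\begin{enumerate}
\item[(a)] Each block contains at most $1/u$ engaged buyers.
\item[(b)] If the round is stable, a buyer's airtime in the contest does not
depend on which buyers in later blocks are active.
\item[(c)] If the round is stable, any initial sequence of blocks that contains
an active buyer receives total airtime at least $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma(j)=\{i:j\in S_i\}$. The blocks are the classes of buyers with equal
$\sigma$. Sort them by increasing $|\sigma|$, and break all remaining ties by a
fixed rule.

If $i$ and $j$ are engaged and share a block, then $i\in\sigma(i)=\sigma(j)$, so
$j\in S_i$. Lemma~\ref{lem:clique} gives (a).

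Suppose that $j'$ is in a later block than $j$. Then
$\sigma(j')\not\subseteq\sigma(j)$, so some engaged $i$ has $j'\in S_i$ and
$j\notin S_i$. By stability, for every active set, $j$ receives the same airtime
in the real run as in the shadow run of $i$. In that shadow run $j'$ skips the
contest, so it makes no difference to $j$ whether $j'$ is active. Changing one
such $j'$ at a time gives (b).

For (c), make everyone outside the initial blocks inactive. By (b), this does
not change the airtime of those blocks. They now contain all the active buyers,
so they receive at least $u$.
\end{proof}

A little noise makes almost every round stable. In the random instances below,
each round is independently \emph{noisy} with probability $1/n$. In a noisy
round, $A_k$ is a uniformly random subset of the buyers.

\begin{lemma}
\label{lem:stable}
The ordering changes at most $n^2$ times. With noise as above, the expected
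number of unstable rounds is at most $n^32^n$, however many rounds there are.
\end{lemma}
\begin{proof}
The sum $\sum_i|S_i|$ never decreases and is at most $n^2$. The ordering changes
only when this sum grows. Given that a round is unstable, the sum grows in that
round with probability at least $2^{-n}/n$.
\end{proof}

\section{Efficiency}

Each upper bound below uses a distribution over memoryless instances that does
not depend on the policy. Our estimates hold uniformly for deterministic
monotone policies, and extend to randomized ones by averaging over their coins.

\subsection{Work-conserving policies}

\begin{theorem}
\label{thm:wc}
For every finite $R\ge1$, \spq{} has efficiency at least $1/R$, and
\[
\frac1R\le\alpha_n(1,R)\le\frac1R+O(n^{-1/3}).
\]
\end{theorem}
\begin{proof}
In each epoch \spq{} maximizes $\sum_ib_ia_i$. The welfare of any allocation is
between $1$ and $R$ times this sum, which gives the lower bound.

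For the upper bound let $p=n^{-1/3}$, with $n$ large. Independently, each buyer
is \emph{high} with probability $p$ and bids $1$, and otherwise she bids the
floor $\underline b=p$. There are $T$ rounds, with $\rho_k=R$. In each contest
each rate is independently $R$ with probability $p$, and $1$ otherwise. Everyone
is active unless the round is noisy. Thus
\[
\E[\OPT]\ge(1-1/n)\bigl(1-(1-p^2)^n\bigr)RT=(1-O(1/n))RT.
\]

Buyers who are not high contribute at most $pRT$ to the welfare. Noisy and
unstable rounds contribute at most $RT/n+Rn^32^n$ in expectation. It remains to
count high buyers in the other rounds.

Let $X_i$ be the total that $i$ would send on this instance with bid $p$, the
other bids being unchanged. In stable rounds in which she is not engaged, she
sends at most $X_i$ altogether. Since $X_i$ is independent of $b_i$,
\[
\E\sum_{i\text{ high}}X_i=\frac p{1-p}\,\E\sum_{i\text{ not high}}X_i
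\le\frac{pRT}{1-p}.
\]
The inequality holds because $X_i$ is the real total of a buyer who is not high.

Finally, in a stable round that is not noisy, Lemma~\ref{lem:order} gives all
the airtime to the first block, which has at most one engaged buyer. Her
identity is determined before the rates of the round are drawn, so her expected
rate is at most $1+pR$. Engaged buyers therefore contribute at most $(1+pR)T$ in
expectation in these rounds. Add the contributions, divide by $\E[\OPT]$, and
let $T\to\infty$.
\end{proof}

\subsection{The gain from idling}

\begin{lemma}
\label{lem:lower}
For all $n$ and unrestricted rates, \pol{} has efficiency at least $(1-u)/e$.
\end{lemma}
\begin{proof}
Fix an epoch. Demand is memoryless, so requests do not depend on $\theta$. Let
$a_i^*$ be the max-weight allocation. Then $f_i\ge a_i^*$, since $f_i$ accounts
for only some of the buyers with larger weight.

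Condition on $\theta_i=\theta>1/e$ and on the set $P_i$. This fixes $f_i$ and the
positions of all requests in the stack. Each member of $P_i$ is a sample buyer
with conditional probability $1/(e\theta)$, and the dummy always is. Hence
\[
\E[h_i]\ge a_i^*\int_{1/e}^1\frac{d\theta}{e\theta}=\frac{a_i^*}e.
\]
Since $h_i\le q_i$, we have $a_i\ge(1-u)h_i$. Multiply by $w_i$ and sum over
buyers and epochs.
\end{proof}

In particular, if $R>e/(1-u)$ and $n$ is large, \pol{} has a better guarantee
than every work-conserving monotone policy.

\subsection{The optimal trade-off}

Two difficulties remain in matching Lemma~\ref{lem:lower}. A router might infer
the bids from the traffic and then ignore the submitted bids, so that nobody
becomes engaged. It might also choose an ordering that suits the weights. We
prevent both by making each contest depend on a fresh digit of every bid.

Fix integers $m\ge3$ and $K$, a real $\lambda\in(0,1)$, and a number $T$ of
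rounds that is a perfect square. With $m$ fixed, we will let $T\to\infty$, then
$n\to\infty$, then $K\to\infty$, and then $\lambda\to0$. In this subsection
$o(1)$ denotes an error that vanishes in this iterated limit, uniformly over
policies.

{\bf Bids and rates:} Draw independent uniform \emph{digits}
$z_{i,k}\in\{1,\ldots,K\}$ for $i\le n$ and $k\le T$. Put $M=n+1$, $B=K+1$,
$Q=M^{B^T}$ and $\rho_k=(MQ)^k$. The floor bid is $1$, and
\[
\log_M b_i=\sum_{k=1}^Tz_{i,k}B^{T-k},\qquad
\log_M r_{i,k}=\log_M\rho_k-\sum_{k'<k}z_{i,k'}B^{T-k'}.
\]
The rate cancels the earlier digits of the bid, and reveals nothing about the
current one. Comparing base-$B$ expansions gives
\begin{equation}
\label{eq:digit}
z_{i,k}>z_{j,k}\quad\Longrightarrow\quad w_{i,k}\ge Mw_{j,k}.
\end{equation}
Also $r_{i,k}\in[\rho_k/Q,\rho_k]$ and $w_{i,k}\in[\rho_k,Q\rho_k]$. So all rates
are at least $1$, and for all $i$ and $j$,
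\begin{equation}
\label{eq:scale}
r_{i,k}\ge Mr_{i,k-1},\qquad w_{i,k}\ge Mw_{j,k-1}.
\end{equation}

{\bf Active sets:} In a round that is not noisy, draw a fresh uniform
\emph{ceiling} $\tau\in\{1,\ldots,K\}$. Each buyer with $z_{i,k}\le\tau$ is
active independently with probability $\kappa=\lambda K/n$, and the others are
inactive. In every round, the \emph{leaders} are the active buyers whose current
digit is largest. Let $L_k$ be their total airtime, with $L_k=1$ if $A_k$ is
empty.

\begin{lemma}
\label{lem:leaders}
A policy with efficiency $\alpha$ satisfies
$\alpha\le\frac2n+\frac1T\sum_{k=1}^T\E[L_k]$.
\end{lemma}
\begin{proof}
End the instance after round $k$. As the policy is online, this does not change
its decisions so far. Suppose that $A_k\ne\emptyset$, and let $w^*\le\OPT$ be the
largest active weight. By~\eqref{eq:scale}, earlier rounds contribute at most
$w^*/(M-1)$ to $W$. By~\eqref{eq:digit}, active buyers who are not leaders
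contribute at most $w^*/M$. So $W/\OPT\le L_k+2/n$. This bound is trivial if
$A_k=\emptyset$, where we read $0/0$ as $1$. Take expectations and average over
$k$.
\end{proof}

We first deal with buyers who are not engaged. Let $g_i$ be the airtime that $i$
would receive in contest $k$ with bids $(1,b_{-i})$ and the same rates and
demands. In a stable round, this is her real airtime unless she is engaged.

\begin{lemma}
\label{lem:unengaged}
In every round, $\Pr(A_k=\emptyset)=o(1)$ and
$\E\sum_{i\text{ a leader}}g_i=o(1)$.
\end{lemma}
\begin{proof}
Monotonicity gives $r_{i,k}g_i\le r_{i,k}a_i+\sum_{k'<k}r_{i,k'}$, where $a_i$ is
her real airtime. By~\eqref{eq:scale}, $g_i\le a_i+1/n$, and so $\sum_ig_i\le2$.
We may therefore condition on the round not being noisy.

Let $D_i$ be the event that some active buyer other than $i$ has one of the
$\lfloor\tau/\sqrt K\rfloor$ largest digits in $\{1,\ldots,\tau\}$. Given $\tau$,
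the number of active buyers with such a digit is binomial with mean
$\lambda\lfloor\tau/\sqrt K\rfloor$. Since $\tau$ is uniform, there are at least
two of them with probability $1-o(1)$. In that case $A_k\neq\emptyset$ and every
$D_i$ holds.

Now condition on $b_{-i}$, the earlier digits of $i$, the ceiling $\tau$, and
$A_1,\ldots,A_k$. These determine $g_i$ and $D_i$. If $i$ is active, her digit
$z_{i,k}$ is still uniform on $\{1,\ldots,\tau\}$. So when $D_i$ holds, she is a
leader with conditional probability at most $1/\sqrt K$. The expectation in the
lemma is thus at most $2/\sqrt K+o(1)$.
\end{proof}

For engaged buyers we use the ordering of Lemma~\ref{lem:order}. Cut it into $m$
consecutive \emph{segments} whose sizes differ by at most one. Call a round
\emph{balanced} for an ordering if, for every segment and every digit value, the
number of buyers in that segment with that current digit is within $n^{2/3}$ of
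$n/(mK)$.

\begin{lemma}
\label{lem:balanced}
The expected fraction of rounds that are not balanced for their own ordering is
$o(1)$.
\end{lemma}
\begin{proof}
For a fixed ordering, rounds are unbalanced independently, with a probability
$\eta_n$ that tends to zero by Chebyshev's inequality. Divide the rounds into
$\sqrt T$ intervals of length $\sqrt T$. By Lemma~\ref{lem:stable}, all but at
most $n^2$ intervals use a single ordering. In such an interval, the fraction of
unbalanced rounds is at most the maximum of that fraction over all $n!$ fixed
orderings. By the law of large numbers, the expectation of this maximum tends to
$\eta_n$ as $T\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:engaged}
Condition on any bids and earlier rounds for which round $k$ is stable and
balanced, and on the round not being noisy. Uniformly in this conditioning, the
expected airtime of engaged leaders is at most
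$(1-u)s_0/m+1/m+o(1)$, where $s_0$ is the least $s\geq1$ with
$\sum_{j=s}^{m-1}1/j\le1$.
\end{lemma}
\begin{proof}
Only the ceiling and the active set remain random. Let $\mathcal F_s$ record
which buyers in the first $s$ segments are active. Let $Y_s$ be their largest
digit, or $0$ if there are none. With probability $1-o(1)$ we have
$\sqrt K\le\tau\le K-\sqrt K$ and segment $1$ contains an active buyer, so that
$1\le Y_1\le Y_m\le K-\sqrt K$.

\emph{Step 1: the past says almost nothing about future records.} We claim that
for $1\le s\le s'\le m$,
\begin{equation}
\label{eq:record}
\E\Bigl|\Pr(Y_{s'}=Y_s\mid\mathcal F_s)-\frac s{s'}\Bigr|=o(1).
\end{equation}
Let $N_{s,\ell}$ count the buyers in the first $s$ segments with digit $\ell$.
Given $\mathcal F_s$ with $Y_s=y\ge1$, the posterior probability of a ceiling
$\tau\ge y$ is proportional to $\prod_{\ell=y+1}^\tau(1-\kappa)^{N_{s,\ell}}$.
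Hence
\[
\Pr(Y_{s'}=Y_s\mid\mathcal F_s)=
\frac{\sum_{\tau=y}^K\prod_{\ell=y+1}^\tau(1-\kappa)^{N_{s',\ell}}}
{\sum_{\tau=y}^K\prod_{\ell=y+1}^\tau(1-\kappa)^{N_{s,\ell}}}.
\]
By balance, $(1-\kappa)^{N_{s,\ell}}\to e^{-\lambda s/m}$ as $n\to\infty$. For
$y\le K-\sqrt K$, the ratio then tends to
$(1-e^{-\lambda s/m})/(1-e^{-\lambda s'/m})$ as $K\to\infty$, uniformly in $y$.
This tends to $s/s'$ as $\lambda\to0$, which proves~\eqref{eq:record}.

\emph{Step 2: the router acts sequentially.} Call an engaged buyer
\emph{regular} if her block lies within a single segment other than the first.
Let $y_s$ be the total airtime of the regular buyers in segment $s$ if
$Y_1\ge1$, and let $y_s=0$ otherwise. By Lemma~\ref{lem:order}(b), $y_s$ is
determined by $\mathcal F_s$. If $Y_1\ge1$, then by Lemma~\ref{lem:order}(c) the
blocks that meet segment $1$ receive at least $u$. They contain no regular
buyer, so
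\begin{equation}
\label{eq:budget}
\sum_sy_s\le1-u.
\end{equation}

We discard three events. First, at most $m/u$ engaged buyers lie in blocks that
cross a segment boundary, by Lemma~\ref{lem:order}(a). One of them is active
with probability at most $\kappa m/u=o(1)$. Second, given the largest active
digit, there is more than one leader with probability at most $\kappa$ times the
number of buyers with that digit. By balance this is $\lambda+o(1)=o(1)$. Third,
by~\eqref{eq:record}, segment $1$ contains a leader with probability at most
$1/m+o(1)$.

Outside these events, and when $Y_1\ge1$, an engaged leader is regular and is
the only leader. Her segment $s$ then satisfies $Y_{s-1}<Y_s=Y_m$. Put $I_1=0$,
put $I_s=\ind\{Y_s>Y_{s-1}\}$ for $s\ge2$, and let $\pi_s=\E[y_sI_s]$.
By~\eqref{eq:record}, the expected airtime of engaged leaders is at most
\begin{equation}
\label{eq:objective}
\frac1m+\sum_{s=1}^m\frac sm\,\pi_s+o(1).
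\end{equation}

\emph{Step 3: the secretary bound.} By~\eqref{eq:budget},
$y_s\le1-u-\sum_{s'<s}y_{s'}I_{s'}$. The right side lies in $[0,1]$ and is
determined by $\mathcal F_{s-1}$. For $s\ge2$, multiply by $I_s$ and
apply~\eqref{eq:record} to the pair $(s-1,s)$. This gives
\begin{equation}
\label{eq:lp}
s\pi_s+\sum_{s'<s}\pi_{s'}\le1-u+o(1),
\end{equation}
which also holds for $s=1$. These are the constraints of the linear program
of~\cite{BJS14}, and we verify its dual solution for completeness.

Let $H_s=\sum_{j=s}^{m-1}1/j$, so that $H_m=0$ and $s_0\ge2$. Exchanging the
order of summation gives $\sum_{s'=s+1}^m(1-H_{s'})=sH_s$.
Multiply~\eqref{eq:lp} by $1-H_s$ and sum over $s\ge s_0$. For $s\ge s_0$, the
coefficient of $\pi_s$ is $s(1-H_s)+sH_s=s$. For $s<s_0$, it is
$(s_0-1)H_{s_0-1}\ge s$. The multipliers sum to $(s_0-1)H_{s_0-1}\le s_0$.
Therefore $\sum_ss\pi_s\le(1-u)s_0+o(1)$, and~\eqref{eq:objective} completes the
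proof.
\end{proof}

\begin{theorem}
\label{thm:main}
For every fixed $u\in(0,1]$,
\[
\lim_{n\to\infty}\alpha_n(u,\infty)=\frac{1-u}e.
\]
\pol{} achieves efficiency at least $(1-u)/e$ for every $n$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:feasible},
Theorem~\ref{thm:monotone} and Lemma~\ref{lem:lower}.

For the upper bound we estimate the average in Lemma~\ref{lem:leaders}. By
Lemmas~\ref{lem:stable}, \ref{lem:unengaged} and~\ref{lem:balanced}, the expected
fraction of rounds that are noisy, unstable, unbalanced or have no active buyer
is $o(1)$. In these rounds we use $L_k\le1$. In the others,
Lemma~\ref{lem:unengaged} bounds the airtime of leaders who are not engaged, and
Lemma~\ref{lem:engaged} bounds that of engaged leaders. Taking the iterated
limit gives
\[
\limsup_{n\to\infty}\alpha_n(u,\infty)\le(1-u)\frac{s_0}m+\frac1m
\]
for every $m\ge3$. Finally $s_0/m\to1/e$ as $m\to\infty$.
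\end{proof}

Lemmas~\ref{lem:shadow} and~\ref{lem:clique} use utilization only for a buyer
who is alone on the link. Suppose that a monotone policy promises airtime
$\min(u,q_i)$ only to such a buyer, for a fixed $u>0$. We then lose
Lemma~\ref{lem:order}(c), but the same proof works with $1$ in place of $1-u$
in~\eqref{eq:budget}. So even this weak promise limits efficiency to $1/e$ in the
limit.

\section{Conclusion}

A router that is monotone for all natural demands can follow a fading channel,
but in the worst case it must pay for this with idle airtime. With many buyers,
strict priority is optimal among work-conserving policies. With unrestricted
rates, giving up a fraction $1-u$ of guaranteed utilization buys efficiency
exactly $(1-u)/e$. The loss appears on instances in which no buyer reacts to her
service. It arises because the router cannot rule out that she would have
reacted under different bids.

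Several questions remain. Our upper bounds do not cover policies that are
monotone only in expectation over their coins, or policies that may refuse to
serve a lone buyer altogether. Theorem~\ref{thm:main} uses a very wide range of
rates and bids, and we have not determined the optimum when both $R<\infty$ and
$u<1$. The efficiency guarantee of \pol{} is for memoryless demand only, since a
sample buyer with a lasting backlog can keep airtime idle. Finally, we have
assumed that the router follows its policy. The revenue pooling
of~\cite{SPKH14} rewards a seller for filling idle airtime, so a different way
of aligning sell-side incentives would be needed.

\end{document}
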